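# Averaging over more models can raise the minimum coverage probability of model averaged tail area confidence intervals in regression

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Family of candidate models; MATA confidence interval; minimum coverage probability; model averaging.

*MSC 2010:* Primary 62F25; secondary 62J05

*Abstract:* The model averaged tail area (MATA) confidence interval combines inferences from a family of normal linear regression models, which we take to include the full model. Kabaila, 2017, showed that the minimum coverage probability for the family of all subsets of some optional regressors is at most that for the subfamily in which certain of them are always retained. We determine how far this comparison extends. His subfamilies are the only ones for which it holds for all sample sizes, all designs and all weights in his class. For BIC weights and a fixed number of regressors we find, for every subfamily, all possible large sample limits of the pair of minimum coverage probabilities as the design varies. If the subfamily contains the smallest model, then the comparison is asymptotically reversed, uniformly in the design. We also prove a finite sample lower bound. It yields an example, with AIC weights and many regressors, in which adding one model raises the minimum coverage of a nominal 95% interval from nearly 0 to more than 0.92.

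## 1. INTRODUCTION

An analyst who is unsure which regressors belong in a model may average over several models instead of selecting one. Turek & Fletcher (2012) proposed averaging the tail areas that define the usual confidence limits. The result is the model averaged tail area (MATA) confidence interval. Its user has two things to choose: the weights, and the family of models.

Theoretical work has concentrated on the weights. Kabaila, Welsh & Abeysekera (2016) and Kabaila, Welsh & Mainzer (2016) evaluate the interval exactly for two nested regression models. Kabaila, Welsh & Wijethunga (2019) use the same two-model setting to assess an interval centred on a model averaged estimator.

Kabaila (2017) made the two-model calculation relevant to large families. Adapting an argument of Kabaila & Giri (2009), he proved that making more regressors optional cannot increase the minimum coverage probability. Related bounds after model selection appear in Kabaila & Leeb (2006). He presents his theorem as a formal version of a broader principle, that a wider family has lower minimum coverage. If this principle held in general, then any convenient subfamily would supply an upper bound. It would also be a reason to prefer a short list of models, such as a nested sequence, to all subsets. We examine how much of the principle is true. We know of no earlier result on this question beyond the theorem just described.

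Let $y=X\beta+\varepsilon$, where $X$ is a known $n\times p$ matrix of rank $p<n$ and $\varepsilon\sim N(0,\sigma^2I)$, with $\beta$ and $\sigma$ unknown. The regressors indexed by $N=\{q+1,\dots,p\}$ are optional, where $1\le q<p$. The parameter of interest is $\theta=a^\top\beta$, where $a\ne0$ and $a_j=0$ for $j\in N$. We call $(X,a)$ the *design*.

For $K\subseteq N$, model $K$ sets $\beta_j=0$ for $j\in K$. Thus $\varnothing$ is the full model and $N$ is the smallest model. A *family* is a collection of subsets of $N$ that contains $\varnothing$, and $\mathscr K$ is the family of all subsets. Write $c(\mathscr F)$ for the infimum over $(\beta,\sigma)$ of the coverage probability of the MATA interval, with nominal coverage $1-\alpha$, based on the family $\mathscr F$. Theorem 2 of Kabaila (2017) states that

$$c(\mathscr K)\le c(\mathscr G)\tag{1}$$

when $\mathscr G$ consists of all subsets of some $J\subseteq N$.

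We first show that this theorem is best possible in the generality in which it was stated. For every other family $\mathscr G$, inequality (1) fails for some sample size, some design and some weights in Kabaila's class (Theorem 1).

We then find how badly it can fail. For weights based on the Bayesian Information Criterion (BIC), with $p$ fixed and $n\to\infty$, Theorem 4 gives the exact set of possible limits of $(c(\mathscr G),c(\mathscr K))$ over sequences of designs. Its upper boundary is determined by a combinatorial index of $\mathscr G$. If $\mathscr G$ contains the smallest model, then

$$c(\mathscr K)\ge c(\mathscr G)-o(1)\quad\text{uniformly in the design}.$$

So, once the full and smallest models are both included, it is asymptotically best for minimum coverage to include every model between them. Theorem 4 also covers weights based on the Akaike Information Criterion (AIC), provided that the regressors enter in a bounded number of large groups.

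The explanation is simple. A model that wrongly omits a regressor loses its weight when a competitor that restores this regressor beats it. If every such competitor restores $t$ regressors at once, then the omitted effect must pay the penalty for all $t$. The bias that can escape detection is then larger by a factor of about $t^{1/2}$. Intermediate models remove this inflation.

Sections 2 and 3 contain preliminaries. Section 4 gives the finite sample results, Section 5 the example with AIC weights, and Section 6 the large sample results. The proofs are in the appendix.

## 2. THE MATA INTERVAL FOR A GENERAL FAMILY OF MODELS

Put $k=p-q$ and $m=n-p$. Let $G_\nu$ be the $t_\nu$ cdf, let $\Phi$ and $\phi$ be the standard normal cdf and pdf, and let $z=\Phi^{-1}(1-\alpha/2)$. Throughout, $\alpha\in(0,1)$ is fixed.

Under model $K$, let $\widehat\theta_K$ be the least squares estimator of $\theta$, with variance $\sigma^2v(K)$, and let $\mathrm{RSS}_K$ be the residual sum of squares. Put $\widehat\theta=\widehat\theta_\varnothing$, $\mathrm{RSS}=\mathrm{RSS}_\varnothing$, $U_K=\mathrm{RSS}_K-\mathrm{RSS}$ and $S_K^2=\mathrm{RSS}_K/(m+|K|)$. The MATA interval covers $\theta$ if and only if $\alpha/2\le h\le1-\alpha/2$, where

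$$h=\sum_{K\in\mathscr F}w(K)\,G_{m+|K|}(T_K),\qquad T_K=\frac{\widehat\theta_K-\theta}{S_K\,v(K)^{1/2}}.$$

The weights sum to one. In the class considered by Kabaila (2017),

$$w(K)/w(\varnothing)=r(U_K/\mathrm{RSS},|K|)\quad\text{for }K\ne\varnothing,$$

where the positive function $r$ satisfies two conditions.

**C1** $r(x,i)$ is continuous and decreasing in $x$, with limit 0 as $x\to\infty$.

**C2** $r(x,i)$ is increasing in $i$.

Families are always compared using the same $r$. By *GIC weights* we mean $w(K)\propto\mathrm{RSS}_K^{-n/2}e^{d|K|/2}$ with $d\ge0$. These belong to the class, and they are the AIC weights for $d=2$ and the BIC weights for $d=\ln n$. They satisfy

$$2\ln\frac{w(L)}{w(K)}=n\ln\frac{\mathrm{RSS}_K}{\mathrm{RSS}_L}-d\,|K\setminus L|\qquad(L\subseteq K).\tag{2}$$

We use a standard geometric description of least squares. After rescaling we may take $\sigma=1$ and $v(\varnothing)=1$. Let $u_j$ be column $j$ of $X(X^\top X)^{-1}$, so that $\widehat\beta_j=u_j^\top y$. Let $V_K$ be the span of $\{u_j:j\in K\}$, and let $Q_K$ be the orthogonal projection onto it. Define

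$$b=Q_NX(X^\top X)^{-1}a,\qquad R=\|b\|,\qquad s_K=(1-\|Q_Kb\|^2)^{1/2},\qquad s=s_N.$$

Here $R<1$ is the multiple correlation between $\widehat\theta$ and $(\widehat\beta_j:j\in N)$.

Put $W=Q_Ny$ and $\mu=Q_NX\beta$. Then $W-\mu$ is standard normal on $V_N$, and $\mu$ ranges over all of $V_N$. The fitted vector for model $K$ is $X\widehat\beta-Q_Ky$. Hence $U_K=\|Q_KW\|^2$ and $T_K=T_K^*/S_K$, where

$$T_K^*=\frac{A-b^\top Q_KW}{s_K}\sim N\!\left(-\frac{b^\top Q_K\mu}{s_K},\,1\right),\qquad A=\widehat\theta-\theta=b^\top(W-\mu)+sZ.\tag{3}$$

In this representation $Z\sim N(0,1)$, $W$ and $\mathrm{RSS}\sim\chi^2_m$ are independent.

Any linearly independent $(u_j:j\in N)$, together with any $b$ of norm less than 1 in their span, arise from a design. To see this, choose a unit vector $u_1$ with $Q_Nu_1=b$ and complete these vectors to a matrix $B=(u_1,\dots,u_p)$ of rank $p$. Then take $X=B(B^\top B)^{-1}$ and $\theta=\beta_1$. We specify all our designs in this way.

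## 3. TWO PRELIMINARY RESULTS

The first result is what the argument of Kabaila & Giri (2009) and Kabaila (2017) gives for an arbitrary family.

**Lemma 1.** *For any weights satisfying C1 and any $J\subseteq N$, we have $c(\mathscr F)\le c(\{K\in\mathscr F:K\subseteq J\})$.*

For $K\in\mathscr F$, define the compact symmetric convex set

$$C_K(\mathscr F)=\{x\in V_K:\ \|x-Q_Lx\|^2\le|K\setminus L|\ \text{ for all }L\in\mathscr F\text{ with }L\subseteq K\}.$$

Up to scale, these are the departures from model $K$ that no larger model in the family detects. The largest resulting bias is measured by

$$\kappa(\mathscr F)=\max_{K\in\mathscr F}\ \max_{x\in C_K(\mathscr F)}b^\top x.$$

This is a known function of the design, and $\kappa(\mathscr F)\le k^{1/2}R$.

Call $\mathscr F$ *closed* if it contains $N$ and is closed under intersection. The second requirement says that pooling the regressors of two candidate models gives a candidate model. The family $\mathscr K$ is closed. So are the usual nested, grouped and hierarchical families, when they include the smallest model.

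For a closed family $\mathscr F$ and a subfamily $\mathscr G\ne\{\varnothing\}$, define

$$g(\mathscr G,\mathscr F)=\max_{K\in\mathscr G}\ \max_{M\in\mathscr F\setminus\{N\}}\frac{\min\{|K\setminus L|:\ L\in\mathscr G,\ L\subseteq K\cap M\}}{|N\setminus M|}.\tag{4}$$

This positive number does not depend on the design. Suppose that we start from model $K$ and want to restore the regressors in $N\setminus M$. The numerator counts the regressors that must be restored if we are to stay within $\mathscr G$.

**Lemma 2.** *Let $\mathscr F$ be closed, let $\mathscr G\neq\{\varnothing\}$ be a subfamily, and write $g=g(\mathscr G,\mathscr F)$.*

*(a) $\kappa(\mathscr F)=\max\{b^\top x:x\in C_N(\mathscr F)\}$ and $\kappa(\mathscr G)\le g^{1/2}\kappa(\mathscr F)$.*

*(b) Fix $n$, $p$ and $q$, and consider all designs with $R>0$. If $N\in\mathscr G$, then the set of values of $\kappa(\mathscr G)/\kappa(\mathscr F)$ is $[1,g^{1/2}]$. If $N\notin\mathscr G$, then this set contains $(0,g^{1/2}]$.*

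Call $\mathscr G$ *hereditary* if every subset of a member is a member. In that case $g(\mathscr G,\mathscr K)=1$. Otherwise there are $K\in\mathscr G$ and $j\in K$ with $K\setminus\{j\}\notin\mathscr G$. Taking $M=N\setminus\{j\}$ in (4) then shows that $g(\mathscr G,\mathscr K)\ge2$.

## 4. FINITE SAMPLE RESULTS ON THE MINIMUM COVERAGE PROBABILITY

Our first theorem is a converse to Theorem 2 of Kabaila (2017).

**Theorem 1.** *Fix $p$, $q$ and a family $\mathscr G$. Inequality (1) holds for all $n$, all designs and all weights satisfying C1 and C2 if and only if $\mathscr G$ is the family of all subsets of some $J\subseteq N$. If $\mathscr G$ is not hereditary, then (1) fails for BIC weights and some design, for every sufficiently large $n$.*

For the remaining hereditary families, our counterexample uses specially constructed weights.

To show that a large family performs well, we need a bound in the opposite direction to Kabaila's. The next theorem places no restriction on the number of models.

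**Theorem 2.** *Let $\mathscr F$ be closed, use GIC weights with any $d\ge0$, and put $D=2\ln(1+e^{d/2})$. For every $n>p$ and every design,*

$$c(\mathscr F)\ge2\,G_m\!\left(\Big(\frac m{m+k}\Big)^{1/2}\Big\{z(1-R^2)^{1/2}-D^{1/2}\kappa(\mathscr F)\Big\}\right)-1.$$

By Lemma 2(a), this guarantee can only improve when one closed family is replaced by a wider one. The proof uses the fact that $\kappa(\mathscr F)$, as a function of $b$, is a norm of the overlapping group type introduced by Jacob, Obozinski & Vert (2009). It also uses a convexity argument of the kind familiar from risk bounds for exponential weights (Leung & Barron, 2006).

## 5. AN ILLUSTRATION WITH AIC WEIGHTS

Let $(u_j:j\in N)$ be orthonormal and let $b=Ru_p$, for a fixed $R\in(0,1)$. The estimators of the optional coefficients are then uncorrelated, and only the last is correlated with $\widehat\theta$. Consider the increasing sequence of families

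$$\mathscr F_2=\{\varnothing,N\},\qquad\mathscr F_3=\mathscr F_2\cup\{N\setminus\{p\}\},\qquad\mathscr F_4=\mathscr F_3\cup\{N\setminus\{p-1\}\},\qquad\mathscr K,$$

and also the nested family $\mathscr N=\{\varnothing,\{p\},\{p-1,p\},\dots,N\}$.

**Proposition 1.** *For this design and AIC weights, suppose that $k\to\infty$ and $p/n\to0$. Then $c(\mathscr F_2)$, $c(\mathscr F_4)$ and $c(\mathscr N)$ tend to 0. The lower limits of $c(\mathscr F_3)$ and $c(\mathscr K)$ are at least*

$$2\Phi\big(z(1-R^2)^{1/2}-R\{2\ln(1+e)\}^{1/2}\big)-1.$$

For $\alpha=0.05$ and $R=0.1$, this bound is 0.926 to three decimal places. As the family grows from 2 to 3 to 4 to $2^k$ models, the minimum coverage is therefore successively near 0, above 0.92, near 0 and above 0.92. The bound approaches $1-\alpha$ as $R\to0$, so the gain from adding a single model can be arbitrarily close to the whole nominal level.

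## 6. LARGE SAMPLE COMPARISON OF FAMILIES

We use GIC weights and let $n\to\infty$. The design, $p$, $q$, $d$ and the families may all depend on $n$. The infimum over the parameters is always taken before the limit. For $\mathscr F\ne\{\varnothing\}$, let $\ell$ be the least value of $|K\setminus L|$ over pairs $L\subsetneq K$ in $\mathscr F$.

**Assumption S.** The number of models in $\mathscr F$ is bounded, $d\ge2$, $d\ell\to\infty$ and $dp/n\to0$.

For BIC weights this holds for every family when $p$ is fixed. For AIC weights it holds when $p/n\to0$ and the optional regressors enter in a bounded number of groups whose sizes tend to infinity.

Define $\psi(\Delta)=\Phi(z-\Delta)-\Phi(-z-\Delta)$, the coverage of a normal interval whose centre has standardized bias $\Delta$. It is a decreasing homeomorphism from $[0,\infty]$ onto $[0,1-\alpha]$.

**Theorem 3.** *Under Assumption S, for every sequence of designs,*

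$$c(\mathscr F)\le\psi\big((d-1)^{1/2}\kappa(\mathscr F)\big)+o(1).$$

*Equality holds, up to $o(1)$, if $N\in\mathscr F$ for all $n$ or if $R\to0$.*

The next theorem is our main result. It gives the sharp replacement for (1). For $g>0$ and $0\le x\le1-\alpha$, put

$$\Psi_g(x)=\psi\big(g^{-1/2}\psi^{-1}(x)\big).$$

**Theorem 4.** *Let $\mathscr F$ be closed and satisfy Assumption S. Let $\mathscr G\ne\{\varnothing\}$ be a subfamily for which $g=g(\mathscr G,\mathscr F)$ does not depend on $n$. As the sequence of designs varies, the set of accumulation points of $(c(\mathscr G),c(\mathscr F))$ consists of the pairs $(c_1,c_2)\in[0,1-\alpha]^2$ such that*

*(a) $c_1\le c_2\le\Psi_g(c_1)$, if $N\in\mathscr G$ for all $n$;*

*(b) $0\le c_2\le\Psi_g(c_1)$, if $N\notin\mathscr G$ for all $n$.*

*Each such pair is the limit along some sequence of designs.*

Since $\Psi_1(x)=x$, while $\Psi_g(x)>x$ for $g>1$ and $0<x<1-\alpha$, we obtain the following.

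**Corollary 1.** *Use BIC weights, with $p$, $q$ and $\mathscr G\neq\{\varnothing\}$ fixed.*

*(a) $c(\mathscr K)\le c(\mathscr G)+o(1)$ uniformly in the design if and only if $\mathscr G$ is hereditary.*

*(b) $c(\mathscr K)\ge c(\mathscr G)-o(1)$ uniformly in the design if and only if $\mathscr G$ contains the smallest model.*

Table 1 illustrates Theorem 4 for $k=15$, the number of optional regressors in the air pollution example of Kabaila (2017). In the hierarchical family, an interaction may be retained only together with both of its main effects.

| Family $\mathscr G$ | $g(\mathscr G,\mathscr K)$ | Possible limits of $c(\mathscr K)$ |
|---|---|---|
| At most one regressor omitted | 1 | 0 to 0.50 |
| Hierarchical, with 5 main effects and 10 interactions | 3 | 0.50 to 0.80 |
| Three groups of 5, each retained or omitted as a whole | 5 | 0.50 to 0.86 |
| The nested family $\mathscr N$ | 15 | 0.50 to 0.92 |

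*Table 1: Possible limits of $c(\mathscr K)$ when $c(\mathscr G)\to0.50$, for BIC weights and $\alpha=0.05$.*

The nonzero limits of $c(\mathscr F)$ in Theorem 4 come from designs with $R\to0$. Kabaila (2017, Theorem 3) considers instead a convergent design with a nonzero limiting correlation, and shows that the minimum coverage for BIC weights tends to 0. In that framework, the family affects the rate.

**Theorem 5.** *Use BIC weights, with $p$, $q$, $a$ and $\mathscr F\neq\{\varnothing\}$ fixed. Suppose that $X^\top X/n$ has a nonsingular limit, and let $\kappa_0$ and $R_0$ be the limits of $\kappa(\mathscr F)$ and $R$. Then*

$$\frac{\kappa_0^2}{2(1+\kappa_0)^2}-o(1)\ \le\ \frac{-\ln c(\mathscr F)}{\ln n}\ \le\ \frac{\kappa_0^2}{2(1-R_0^2)}+o(1).$$

Apply this theorem to $\mathscr G$ and to $\mathscr K$, using a design from Lemma 2 with $\kappa(\mathscr G)=g^{1/2}\kappa(\mathscr K)$ and a small fixed $R$. For each $\epsilon\in(0,1)$, we obtain designs with $X^\top X/n$ constant for which $c(\mathscr G)\le c(\mathscr K)^{g-\epsilon}$ for all large $n$. So for a family that is not hereditary, (1) can fail by a factor that grows as a power of $n$.

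## 7. CONCLUSION

A family of models can be widened in two quite different ways. Making more regressors optional cannot raise the minimum coverage of the MATA interval, as Kabaila (2017) proved. Filling in the models between the full and smallest models asymptotically cannot lower it, provided that the resulting family is closed and Assumption S holds. The index (4) gives the largest possible gain. Restricting attention to nested, grouped or hierarchical models should therefore not be regarded as a safeguard for coverage.

We have not considered interval length. We also leave open whether (1) holds exactly for every hereditary family when the weights are restricted to GIC weights.

## APPENDIX

Theorem 1 is proved last, because its proof uses Theorem 4. Let

$$\mathcal E=\{|\mathrm{RSS}/m-1|\le n^{-1/4}\}.$$

If $m/n\to1$, then $1-P(\mathcal E)$ tends to 0 faster than any power of $n$. We also use the fact that

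$$\sup_x|G_\nu(x/S)-\Phi(x)|\to0\quad\text{as }\nu\to\infty\text{ and }S\to1.\tag{5}$$

### Proof of Lemma 1

Fix $\varepsilon$ and $(\beta_j:j\in J)$, and let $\beta_j\to\infty$ for each $j\in N\setminus J$. For $K\subseteq J$, neither $U_K$ nor $T_K$ changes. For every other $K$ we have $U_K\to\infty$, so $w(K)\to0$ by C1. Thus $h$ converges to its counterpart for the subfamily. Since $[\alpha/2,1-\alpha/2]$ is closed, the upper limit of the coverage probability for $\mathscr F$ is at most the coverage probability for the subfamily. Now take the infimum over $(\beta_j:j\in J)$. ∎

### Proof of Lemma 2

*Part (a).* Let $x\in C_K(\mathscr G)$ and $M\in\mathscr F\setminus\{N\}$, and let $L$ attain the minimum in (4). Since $V_L\subseteq V_M$,

$$\|x-Q_Mx\|^2\le\|x-Q_Lx\|^2\le|K\setminus L|\le g\,|N\setminus M|.$$

Hence $C_K(\mathscr G)\subseteq g^{1/2}C_N(\mathscr F)$. When $\mathscr G=\mathscr F$ we may take $L=K\cap M$, which gives $C_K(\mathscr F)\subseteq C_N(\mathscr F)$. Both assertions follow.

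*Part (b).* The set $C_N(\mathscr F)$ contains the unit ball of $V_N$, so $\kappa(\mathscr F)\ge R>0$. Identify $V_N$ with $\mathbb R^N$, and write $b=Re$ with $\|e\|=1$.

We first attain the ratio $g^{1/2}$. Let $K$ and $M$ attain the maximum in (4), let $t=g|N\setminus M|\le k$ be the numerator, and put $J=K\setminus M$. The set $J$ is nonempty because $g>0$. Take $e\in\mathbb R^J$, and let $(u_j:j\in J)$ be a basis of $\mathbb R^J$ whose members lie within distance $k^{-1/2}$ of $e$. Let the other $u_j$ be the remaining coordinate vectors. Since $e\perp V_M$, part (a) gives $\kappa(\mathscr F)\le R|N\setminus M|^{1/2}$.

Now let $x=t^{1/2}e\in V_K$, and consider $L\in\mathscr G$ with $L\subsetneq K$. If $L$ meets $J$, then $\|x-Q_Lx\|^2\le t/k\le1\le|K\setminus L|$. Otherwise $L\subseteq K\cap M$, so $\|x\|^2=t\le|K\setminus L|$. Thus $x\in C_K(\mathscr G)$, and $\kappa(\mathscr G)\ge Rt^{1/2}\ge g^{1/2}\kappa(\mathscr F)$.

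Suppose that $N\in\mathscr G$. Then $C_N(\mathscr F)\subseteq C_N(\mathscr G)$, so the ratio is always at least 1. The construction above with $J=N$ gives $k^{1/2}e\in C_N(\mathscr F)$. Both values of $\kappa$ then equal $k^{1/2}R$, and the ratio is 1.

Suppose instead that $N\notin\mathscr G$. Choose a basis $(x_j)$ of $\mathbb R^N$ within distance $\epsilon$ of $e$, and let $(u_j)$ be the dual basis. If $j\notin K$, then $x_j\perp V_K$, so $\|Q_Ke\|\le\epsilon$. Therefore $\kappa(\mathscr G)\le k^{1/2}\epsilon R$, and the ratio can be arbitrarily small.

It remains to obtain the intermediate values. For $K\ne\varnothing$ in either family,

$$\max_{x\in C_K}b^\top x=\max_{x\in V_K\setminus\{0\}}\frac{b^\top x}{\max_{L\subsetneq K}\|x-Q_Lx\|/|K\setminus L|^{1/2}},$$

where $L$ runs over that family. Write $x=\sum_{j\in K}\xi_ju_j$, with $\xi$ on the unit sphere. This shows that $\kappa$ is continuous in the basis and in $b$.

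Changing the sign of one $u_j$ has no effect, so we may restrict attention to positively oriented bases. For $k\ge2$, the pairs consisting of such a basis and a vector $b$ with $0<\|b\|<1$ form a connected set. The values of the ratio therefore form an interval. For $k=1$ we have $\mathscr G=\mathscr F$, and there is nothing more to prove. ∎

### Proof of Theorem 2

We first show that, whenever $\mathrm{RSS}>0$,

$$\sum_{K\in\mathscr F}w(K)\,\frac{n\,(b^\top Q_KW)^2}{\mathrm{RSS}_K}\le D\,\kappa(\mathscr F)^2.\tag{6}$$

We may assume that $b\ne0$. Let $\mathcal A$ be the set of $f\in V_N$ such that $f\perp V_M$ and $\|f\|^2\le1/|N\setminus M|$ for some $M\in\mathscr F\setminus\{N\}$. This set is compact and symmetric, and its polar is $C_N(\mathscr F)$. By Lemma 2(a) and the bipolar theorem, $b/\kappa(\mathscr F)$ lies in the convex hull of $\mathcal A$. The left side of (6) is convex in $b$, so it suffices to bound it by $D$ when $b$ is replaced by $f\in\mathcal A$.

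Fix such an $f$ and its set $M$. For $K\in\mathscr F$ we have $K\cap M\in\mathscr F$ and $f\perp V_{K\cap M}$. The Cauchy–Schwarz inequality and $1-1/x\le\ln x$ give

$$|N\setminus M|\,\frac{n(f^\top Q_KW)^2}{\mathrm{RSS}_K}\le\frac{n(U_K-U_{K\cap M})}{\mathrm{RSS}_K}\le n\ln\frac{\mathrm{RSS}_K}{\mathrm{RSS}_{K\cap M}}.$$

By (2) and Jensen's inequality, the weighted mean of the right side is at most

$$2\ln\sum_{K\in\mathscr F}w(K\cap M)\,e^{d|K\setminus M|/2}\le2\ln\sum_{J\subseteq N\setminus M}e^{d|J|/2}=D\,|N\setminus M|.$$

Here we used the fact that $K$ is determined by $K\cap M$ and $K\setminus M$. This proves (6).

We have $S_K^2\ge\mathrm{RSS}_K/n$, $S_K^2\ge\mathrm{RSS}/(m+k)$ and $s_K\ge s$. So (3), (6) and the Cauchy–Schwarz inequality yield

$$\sum_Kw(K)|T_K|\le\frac1s\left\{\Big(\frac{m+k}m\Big)^{1/2}|T_\varnothing|+D^{1/2}\kappa(\mathscr F)\right\}.$$

On $[0,\infty)$, $G_\nu\le\Phi$ and $\Phi$ is concave. Hence $\max(h,1-h)\le\Phi(\sum_Kw(K)|T_K|)$. The interval therefore covers $\theta$ whenever the right side of the last display is at most $z$. Since $T_\varnothing\sim t_m$, the theorem follows. ∎

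### Proof of Proposition 1

The families $\mathscr F_3$ and $\mathscr K$ are closed and contain $N\setminus\{p\}$. So $|u_p^\top x|\le1$ on $C_N$, and $\kappa\le R$. Theorem 2 gives the lower bound.

By Lemma 1, $c(\mathscr F_4)\le c(\{\varnothing,N\setminus\{p-1\}\})$. It therefore suffices to treat a family whose nonempty members all contain $p$, and which has a member $K_0$ of size at least $k-1$.

Take $\mu=k^{1/2}u_p/2$, so that $U_N/k\to5/4$ in probability. By (2),

$$2\ln\{w(\varnothing)/w(K_0)\}\le nU_N/\mathrm{RSS}-2(k-1)\to-\infty$$

in probability. For every nonempty $K$ in the family, $T_K^*=Z-Rk^{1/2}/(2s)$. Also $\max_K|S_K-1|\to0$ in probability. Hence $h\to0$ in probability, by (5). ∎

### A lemma on the weights

**Lemma 3.** *Suppose that Assumption S holds, and fix $\delta\in(0,1)$. There is a sequence $\epsilon_n\to0$ with the following property. On $\mathcal E$, for every design, every subfamily of $\mathscr F$ and every pair $L\subsetneq K$ in that subfamily,*

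*(a) if $U_K-U_L\le(1-\delta)d|K\setminus L|$, then $w(L)\le\epsilon_n$;*

*(b) if $U_K-U_L\ge(1+\delta)d|K\setminus L|$, then $w(K)\le\epsilon_n$.*

*Proof.* Put $t=|K\setminus L|$, so that $dt\ge d\ell\to\infty$. We have

$$\frac{n(U_K-U_L)}{\mathrm{RSS}_K}\le n\ln\frac{\mathrm{RSS}_K}{\mathrm{RSS}_L}\le\frac{n(U_K-U_L)}{\mathrm{RSS}}.$$

The second inequality and (2) prove (a). If $U_K\le2dp$, then $\mathrm{RSS}_K/n\to1$ uniformly on $\mathcal E$, and the first inequality proves (b). If $U_K>2dp$, then

$$2\ln\{w(\varnothing)/w(K)\}\ge n\ln(1+2dp/\mathrm{RSS})-dp=(1+o(1))\,dp\to\infty.\qquad∎$$

### Proof of Theorem 3

Write $\Delta=(d-1)^{1/2}\kappa(\mathscr F)$ and fix $\delta\in(0,1)$. For $L\subsetneq K$ in $\mathscr F$, put $t=|K\setminus L|$ and $\lambda=\|(Q_K-Q_L)\mu\|^2$. The variable $U_K-U_L$ has mean $\lambda+t$ and variance $4\lambda+2t$. By Chebyshev's inequality, along any sequence of parameter values,

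$$U_K-U_L=\lambda+t+o_p(\lambda+dt).\tag{7}$$

The number of pairs is bounded, so this holds for all pairs simultaneously.

*Upper bound.* Let $K$ and $x\in C_K(\mathscr F)$ attain $\kappa(\mathscr F)$. By Lemma 1, we may discard all members of $\mathscr F$ that are not subsets of $K$. Take $\mu=(1-\delta)(d-1)^{1/2}x$. Since $d\ge2$, each $L\subsetneq K$ in $\mathscr F$ has

$$\lambda+t\le(1-\delta)(d-1)t+t\le(1-\delta/2)dt.$$

By (7) and Lemma 3(a), $w(K)\to1$ in probability. Also $U_K=O_p(dp)=o_p(n)$, so $S_K\to1$ in probability. Thus $h=\Phi(T_K^*)+o_p(1)$ by (5). By (3), the coverage probability is

$$\psi\big((1-\delta)\Delta/s_K\big)+o(1)\le\psi\big((1-\delta)\Delta\big)+o(1).$$

As $\delta\to0$, $\psi((1-\delta)\Delta)\to\psi(\Delta)$ uniformly in $\Delta$. This proves the upper bound.

*Lower bound.* Since $\psi(\infty)=0$, it suffices to treat a subsequence on which $\Delta\to\Delta_0<\infty$. If $N\in\mathscr F$, then $C_N(\mathscr F)$ contains the ball of radius $\ell^{1/2}$, so

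$$R\le\Delta/\{(d-1)\ell\}^{1/2}.\tag{8}$$

Under either hypothesis, therefore, $R\to0$.

Take any sequence of values of $\mu$. Call $K\in\mathscr F$ *good* if $Q_K\mu\in(1+\delta)(d-1)^{1/2}C_K(\mathscr F)$. The full model is good. If $K$ is not good, then some $L\subsetneq K$ in $\mathscr F$ has $\lambda>(1+\delta)^2(d-1)t$, and hence $\lambda+t\ge(1+\delta)dt$. By (7) and Lemma 3(b), the total weight of the good models tends to 1 in probability.

For a good $K$, we have $U_K=O_p(dp)$, and $B_K=b^\top Q_K\mu$ satisfies $|B_K|\le(1+\delta)\Delta$. Since $R\to0$, (3) gives $T_K^*=Z-B_K+o_p(1)$. It follows from (5) that

$$h=H(Z)+o_p(1),\qquad H(x)=\sum_{K\text{ good}}\widetilde w(K)\,\Phi(x-B_K),$$

where $\widetilde w$ is $w$ renormalized over the good models. The random function $H$ is independent of $Z$.

A location mixture of unit normals is at least as dispersed as a unit normal (compare Lewis & Thompson, 1981). Indeed, $\phi\circ\Phi^{-1}$ is concave, so Jensen's inequality gives $H'\le\phi(\Phi^{-1}(H))$. Thus $\Phi^{-1}\circ H$ is increasing, with derivative at most 1. Its zero $x_0$ is independent of $Z$ and satisfies $|x_0|\le(1+\delta)\Delta$.

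For $0<z'<z$, the event $|Z-x_0|\le z'$ therefore implies that $\Phi(-z')\le H(Z)\le\Phi(z')$. The lower limit of the coverage probability is consequently at least

$$\Phi\big(z'-(1+\delta)\Delta_0\big)-\Phi\big(-z'-(1+\delta)\Delta_0\big).$$

Let $z'\uparrow z$ and $\delta\downarrow0$. Since the sequence of values of $\mu$ was arbitrary, the result follows. ∎

### Proof of Theorem 4

Put $\Delta=(d-1)^{1/2}\kappa(\mathscr F)$, and pass to a subsequence on which $\Delta$ converges in $[0,\infty]$. If its limit is finite, then $R\to0$ by (8). Theorem 3 then holds with equality for both families, and Lemma 2 gives the stated inequalities. If its limit is infinite, then $c(\mathscr F)\to0$. In case (a) we also have $c(\mathscr G)\to0$, because $\kappa(\mathscr G)\ge\kappa(\mathscr F)$. In case (b) we need only $c(\mathscr G)\le1-\alpha$, which is Lemma 1 with $J=\varnothing$.

Conversely, fix $\Delta_0\in(0,\infty)$. Fix $\omega\in[1,g^{1/2}]$ in case (a), or $\omega\in(0,g^{1/2}]$ in case (b). For each $n$, Lemma 2 provides a design with $\kappa(\mathscr G)=\omega\kappa(\mathscr F)$. Rescale $b$ so that $\Delta=\Delta_0$. By (8) the rescaled norm tends to 0, so this defines a design for large $n$. By Theorem 3,

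$$(c(\mathscr G),c(\mathscr F))\to(\psi(\omega\Delta_0),\psi(\Delta_0)).$$

These points are dense in the stated set, and a diagonal argument gives the rest. ∎

### Proof of Theorem 5

Both $\kappa$ and $R$ are continuous functions of the positive definite matrix $X^\top X/n$. So their limits exist, and $R_0<1$. Assumption S holds, with $d=\ln n$.

*First inequality.* We may assume that $\kappa_0>0$. Let $K$ and $x$ attain $\kappa(\mathscr F)$, and use Lemma 1 to retain only subsets of $K$. Put $\omega=1/(1+\kappa_0)$ and $\mu=\omega d^{1/2}x$, and fix $0<\delta<1-\omega$. Suppose that $\mathcal E$ occurs and that $\|W-\mu\|\le(1-\omega-\delta)d^{1/2}$. This fails with probability at most $n^{-(1-\omega-\delta)^2/2+o(1)}$.

By the triangle inequality, $U_K-U_L\le(1-\delta)^2d|K\setminus L|$ for each $L\subsetneq K$ in the family. By Lemma 3(a) and (5), for large $n$ the interval can then cover $\theta$ only if $|T_K^*|\le z+1$. By (3), this has probability at most $n^{-\omega^2\kappa_0^2/2+o(1)}$. Since $1-\omega=\omega\kappa_0=\kappa_0/(1+\kappa_0)$, letting $\delta\to0$ proves the first inequality.

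*Second inequality.* Fix $\delta\in(0,1)$ and any $\mu$. Condition on $W$ and $\mathrm{RSS}$, suppose that $\mathcal E$ occurs, and regard $h$ as a function of $A$. By Lemma 3(b), the models with $Q_KW\notin(1+\delta)d^{1/2}C_K(\mathscr F)$ have total weight $o(1)$, uniformly in $W$. The other models have $S_K=1+o(1)$ and $|b^\top Q_KW|\le(1+\delta)d^{1/2}\kappa(\mathscr F)$. So, for large $n$, $h=1/2$ at some point $A_0$ with

$$|A_0|\le(1+\delta)d^{1/2}\kappa(\mathscr F)+1.$$

On $\mathcal E$, for large $n$, we also have $0\le\partial h/\partial A\le1/s$. The interval therefore covers $\theta$ if $|A-A_0|\le s(1-\alpha)/2$.

Conditionally, $A\sim N(b^\top(W-\mu),s^2)$. The event $|b^\top(W-\mu)|\le1$ has probability greater than $1/2$. On this event, the conditional coverage probability is at least

$$n^{-(1+\delta)^2\kappa_0^2/\{2(1-R_0^2)\}-o(1)},$$

uniformly in $\mu$. Now let $\delta\to0$. ∎

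### Proof of Theorem 1

Sufficiency is Lemma 1. If $\mathscr G$ is not hereditary, then $g(\mathscr G,\mathscr K)\ge2$. Theorem 4, with BIC weights, then gives designs along which $c(\mathscr K)-c(\mathscr G)$ has a positive limit.

It remains to treat a hereditary $\mathscr G$ that does not contain the union $J$ of its members. Such a family contains $\{j\}$ for every $j\in J$.

Take $(u_j:j\in N)$ orthonormal, and use it to identify $V_N$ with $\mathbb R^N$. Let $b_j=\rho$ for $j\in J$ and $b_j=0$ otherwise, where $\rho>0$, $k\rho^2<1$ and $z^2\rho^2<1-\rho^2$. For positive constants $\eta$, $\tau$ and $\delta$, define

$$r(x,i)=\eta f_i(nx),\qquad f_i(U)=\tau^{1/2}e^{-\tau U/2}+\delta\,i\,e^{-U/2}.$$

Conditions C1 and C2 hold. The first term will locate the least favourable parameter values. The second will make additional models helpful at those values.

*Step 1: expansion in $\eta$.* Fix $\tau$ and $\delta$, and let $\mathscr F$ be either $\mathscr G$ or $\mathscr K$. Define

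$$F(x,W)=\sum_{K\in\mathscr F\setminus\{\varnothing\}}f_{|K|}(\|Q_KW\|^2)\left\{\Phi\Big(\frac{x-b^\top Q_KW}{s_K}\Big)-\Phi(x)\right\}.$$

This function is bounded and Lipschitz in $x$, uniformly in $W$.

In $h$, replace $nU_K/\mathrm{RSS}$ by $U_K$ and $G_{m+|K|}(T_K)$ by $\Phi(T_K^*)$. As $n\to\infty$, the resulting change tends to 0 uniformly on $\mathcal E$. Indeed, $\sup_U|f_i(\xi U)-f_i(U)|\to0$ as $\xi\to1$. Moreover, (5) applies to the models with $U_K\le n^{1/2}$, and the other models have vanishing weight. Thus, for $n$ sufficiently large in terms of $\eta$, we have $P(\mathcal E)\ge1-\eta^2$ and

$$h=\Phi(A)+\eta F(A,W)+O(\eta^2)\quad\text{on }\mathcal E.$$

Here and below, the remainders are uniform in $\mu$ and in such $n$.

Let $x=\pm z$. The sign of $h-\Phi(x)$ is that of $A-x$, unless $A-x=O(\eta)$. In the latter case we apply Taylor's theorem. It follows that, on $\mathcal E$, each of the events $h\le\Phi(x)$ and $h<\Phi(x)$ lies between two events of the form

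$$A\le x-\eta F(x,W)/\phi(x)\pm O(\eta^2).$$

Given $W$, the variable $A$ is normal with the fixed variance $s^2>0$. Expanding its conditional cdf and using Bayes' formula shows that each event has probability

$$\Phi(x)-\eta\,E\{F(x,W)\mid A=x\}+O(\eta^2).$$

Given $A=x$, we have $W\sim N(\mu+xb,I-bb^\top)$. Also $F(-z,W)=-F(z,-W)$. Therefore

$$c(\mathscr F)=1-\alpha-\eta\sup_\mu\{\Gamma_{\mathscr F}(\mu)+\Gamma_{\mathscr F}(-\mu)\}+O(\eta^2),\tag{9}$$

where $\Gamma_{\mathscr F}(\mu)=E\,F(z,W')$ and $W'\sim N(\mu+zb,I-bb^\top)$. It suffices to find $\tau$ and $\delta$ for which the supremum in (9) is strictly smaller for $\mathscr K$ than for $\mathscr G$.

*Step 2: the limit $\tau\to\infty$.* Put

$$H_K(\tau,\mu)=E\left[e^{-\tau\|Q_KW'\|^2/2}\left\{\Phi\Big(\frac{z-b^\top Q_KW'}{s_K}\Big)-\Phi(z)\right\}\right],$$

so that

$$\Gamma_{\mathscr F}(\mu)=\sum_{K\in\mathscr F}\{\tau^{1/2}H_K(\tau,\mu)+\delta|K|H_K(1,\mu)\}.$$

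If $K\cap J=\varnothing$, then $H_K=0$. The density of $Q_KW'$ on $V_K$ is bounded and Lipschitz, uniformly in $\mu$. Hence $\tau^{1/2}H_K(\tau,\mu)\to0$ uniformly when $|K|\ge2$. For $j\in J$, again uniformly,

$$\tau^{1/2}H_{\{j\}}(\tau,\mu)\to\frac{\Phi(z/(1-\rho^2)^{1/2})-\Phi(z)}{(1-\rho^2)^{1/2}}\exp\left\{-\frac{(\mu_j+z\rho)^2}{2(1-\rho^2)}\right\}.$$

Both families contain all these singletons. So $\Gamma_{\mathscr F}(\mu)+\Gamma_{\mathscr F}(-\mu)$ converges uniformly to $\Lambda(\mu)+\delta\Lambda_{\mathscr F}(\mu)$, where, for a constant $c_0>0$,

$$\Lambda(\mu)=c_0\sum_{j\in J}\exp\left\{-\frac{\mu_j^2}{2(1-\rho^2)}\right\}\cosh\frac{z\rho\mu_j}{1-\rho^2},$$

$$\Lambda_{\mathscr F}(\mu)=\sum_{K\in\mathscr F}|K|\{H_K(1,\mu)+H_K(1,-\mu)\}.$$

The function $\Lambda_{\mathscr F}$ is bounded and uniformly continuous. Since $\cosh x\le e^{x^2/2}$ and $z^2\rho^2<1-\rho^2$, we have $\Lambda\le\Lambda(0)$ and

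$$\sup_{\|Q_J\mu\|\ge\epsilon}\Lambda(\mu)<\Lambda(0)\quad\text{for every }\epsilon>0.\tag{10}$$

*Step 3: the additional models help.* Suppose that $Q_J\mu=0$ and $K\cap J\ne\varnothing$. Put $\rho_K=\|Q_Kb\|>0$ and $Y=b^\top Q_KW'/\rho_K$. Then $Y\sim N(z\rho_K,s_K^2)$, independently of the component of $Q_KW'$ orthogonal to $Q_Kb$. Weighting the law of $Y$ by $e^{-Y^2/2}$ turns it into

$$N\left(\frac{z\rho_K}{1+s_K^2},\ \frac{s_K^2}{1+s_K^2}\right).$$

Now use $E\,\Phi(\xi_0+\xi_1Z)=\Phi(\xi_0/(1+\xi_1^2)^{1/2})$ and $\rho_K^2=1-s_K^2$. We find that $H_K(1,\mu)$ is a positive multiple of

$$\Phi\left(z\Big(\frac{2s_K^2}{1+s_K^2}\Big)^{1/2}\right)-\Phi(z)<0.$$

In particular, $\gamma=-|J|H_J(1,0)$ is positive.

For $K\subseteq J$, $H_K(1,\mu)$ depends only on $Q_J\mu$. Every member of $\mathscr G$ is a subset of $J$, and $J\in\mathscr K\setminus\mathscr G$. Hence

$$\Lambda_{\mathscr K}(\mu)\le\Lambda_{\mathscr G}(0)-2\gamma\quad\text{whenever }Q_J\mu=0.$$

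By uniform continuity, there is an $\epsilon>0$ such that $\Lambda_{\mathscr K}(\mu)\le\Lambda_{\mathscr G}(0)-\gamma$ for $\|Q_J\mu\|<\epsilon$. Together with (10) and the boundedness of $\Lambda_{\mathscr K}$, this shows that, for small $\delta$,

$$\sup_\mu\{\Lambda(\mu)+\delta\Lambda_{\mathscr K}(\mu)\}\le\Lambda(0)+\delta\Lambda_{\mathscr G}(0)-\delta\gamma.$$

Fix such a $\delta$. Then choose $\tau$ large, $\eta$ small and $n$ large, in that order. By (9), $c(\mathscr K)>c(\mathscr G)$. ∎
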